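# Centroid Kernel Machines: An Exponential Gap Between Two and Three Categories

Claude

*Autonomous unpublished manuscript*

**Abstract**

The isotropic kernel machine scores each category by the distance to a centre chosen in the convex hull of that category's examples. With two categories this constraint costs nothing, since the support vector machine satisfies it. We prove that with $C\geqslant 3$ categories it can prevent learning, whatever the training algorithm. No continuous radial kernel of positive type in every dimension makes the machine universally consistent, and no smooth kernel does. Tuning a radial kernel on the data helps only at an exponential price. There are problems in dimension $d$ that a linear classifier learns from $O(d)$ examples, on which $e^{cd}$ examples leave the recognition rate at most $2/3+\epsilon$ for three categories, and at most $3/\sqrt C+\epsilon$ in general. The constant $2/3$ is optimal. Inconsistency and the exponential lower bound extend to all classifiers that build each score monotonically from fewer than $C-1$ nonnegative expansions of such radial kernels on the examples of its category.

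*AMS (2000) subject classification.* Primary 62H30; Secondary 68Q32.

*Keywords and phrases.* Multi-category classifiers, kernel machines, universal consistency, curse of dimensionality.

## 1 Introduction

The isotropic kernel machine (IKM) of Guermeur and Wicker (2025) represents each of $C$ categories by one point of a reproducing kernel Hilbert space (RKHS), taken in the convex hull of the examples of that category. It uses one coefficient per example, where the multi-class support vector machine (M-SVM) of Weston and Watkins (1998) uses $C-1$. It was motivated by the difficulties of kernel machines with low-dimensional signals in nearly isotropic data (Ghorbani et al. 2020). Its authors conclude that it reaches the Bayes risk under two provisos: the convex hull constraints must be asymptotically inactive, and the approximation error must vanish. Whether the IKM can replace an M-SVM thus depends on whether a good kernel makes these provisos unnecessary. The same question arises for Parzen classifiers with learned weights (Babich and Camps 1996), for one enclosing ball per category (Tax and Duin 2004), and for the simplified M-SVM of He et al. (2012). All of them build the score of a category from its own examples, with nonnegative weights.

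For two categories the answer is positive. The support vector machine (SVM) compares the distances to two points of the convex hulls (Bennett and Bredensteiner 2000), and it is universally consistent (Steinwart 2002). In the same spirit, Balcan et al. (2008) showed that a kernel with a large margin always admits nonnegative weights under which most points are more similar to their own category than to the other one. Centroid rules even have optimality properties in high dimension (Hall and Pham 2010).

We prove that the answer is negative from three categories on, already for linearly separable problems. With a fixed kernel, the machine is inconsistent. With a kernel chosen after seeing the sample, it needs a number of examples exponential in the dimension. Both statements concern the best function of the feasible set, so no loss function, regularizer or optimizer can change them.

The negative results that we know of have other causes. The inconsistency of several M-SVMs comes from their loss function and requires overlapping categories (Liu 2007; Tewari and Bartlett 2007). Daniely et al. (2012) compare the approximation errors of multi-class architectures built from linear functions with unconstrained weights. The exponential bounds of Bengio et al. (2006) for local kernels concern highly variable targets such as parity. The barriers of Ghorbani et al. (2020) and Donhauser et al. (2021) limit the degree of the polynomials that can be learned, and do not exclude linear targets. To our knowledge, the gap between two and three categories established here is new.

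Section 2 defines the classifiers and Section 3 states the lower bounds. Section 4 isolates their cause by comparison with machines that escape them, and Section 5 lists open problems. The proofs are in the appendices.

## 2 The Classifiers

### 2.1 Theoretical Framework

The descriptions belong to $\mathbb R^d$ and the categories to $[\![1;C]\!]$. A pair $Z=(X,Y)$ has distribution $P$, and $\mathbf Z_m=((X_i,Y_i))_{1\leqslant i\leqslant m}\sim P^m$ is the sample. For a Borel function $h=(h_k)_{1\leqslant k\leqslant C}$ from $\mathbb R^d$ into $\mathbb R^C$, the margin function and the risk are

$$\rho_h(x,k)=\tfrac12\Big(h_k(x)-\max_{l\neq k}h_l(x)\Big),\qquad L(h)=P(\rho_h(Z)\leqslant 0).$$

The recognition rate is $1-L(h)$. We call $P$ *linearly separable with margin* $\gamma>0$ if $\rho_f(Z)\geqslant\gamma$ almost surely for some $f$ with components $f_k(x)=\langle w_k,x\rangle+b_k$, $\|w_k\|\leqslant1$.

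### 2.2 Function Classes

Let $\kappa$ be a kernel with RKHS $\mathbf H_\kappa$, and write $\kappa_x=\kappa(x,\cdot)$. Given a sample $\mathbf z_m$, the *feasible functions of the IKM* are

$$h_k(x)=R_k-a_k\|O_k-\kappa_x\|_{\mathbf H_\kappa}^p,\qquad O_k\in\operatorname{conv}\{\kappa_{x_i}:y_i=k\},\tag{1}$$

with $R_k\geqslant0$, $a_k>0$ and $p\in[1,2]$. Our theorems apply to a much larger class.

**Definition 1 (Profiles and expansions)** A *profile* is a continuous, convex and nonincreasing function $\varphi:\mathbb R_+\to\mathbb R$. An *expansion on category $k$* is a function

$$u(x)=\sum_{\{i:\,y_i=k\}}\varphi_i\big(\|x-x_i\|^2\big),$$

where the $\varphi_i$ are profiles.

By Schoenberg (1938), a continuous radial kernel of positive type in every dimension has the form $\varphi(\|x-x'\|^2)$ with $\varphi$ completely monotone, hence a profile. This covers the Gaussian, Laplace, Matérn and inverse multiquadric kernels. In Definition 1, each example may have its own weight, bandwidth and kernel.

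**Definition 2 (Classwise functions)** For $J\geqslant1$, the class $\mathcal G_J(\mathbf z_m)$ consists of the functions $h$ with components

$$h_k=\Psi_k(u_{k,1},\dots,u_{k,J}),$$

where $u_{k,1},\dots,u_{k,J}$ are expansions on category $k$, and $\Psi_k$ is Borel and nondecreasing in each argument. For a profile $\varphi$, the subclass $\mathcal G_J^\varphi(\mathbf z_m)$ is obtained by taking every $\varphi_i$ to be a nonnegative multiple of $\varphi$.

A function of $\mathcal G_J^\varphi$ has $J$ coefficients per example, that is, $J$ centres per category. The IKM corresponds to $J=1$. Indeed, if $\kappa(x,x')=\varphi(\|x-x'\|^2)$ and $O_k=\sum_i\theta_i\kappa_{x_i}$, then

$$\|O_k-\kappa_x\|_{\mathbf H_\kappa}^2=\|O_k\|_{\mathbf H_\kappa}^2+\varphi(0)-2\sum_i\theta_i\varphi\big(\|x-x_i\|^2\big).$$

The linear kernel is covered by $\varphi(t)=-t$, because $\|O_k-x\|^2$ and $\sum_i\theta_i\|x-x_i\|^2$ differ by a constant.

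### 2.3 Function Selection

We make no assumption on the way a function is selected. Our bounds hold simultaneously for all functions of the class. They therefore apply even if the weights, the profiles and the maps $\Psi_k$ are chosen with full knowledge of $P$.

## 3 Lower Bounds on the Generalization Error

Both theorems involve the following ceiling on the recognition rate:

$$\alpha(C,J)=\min\left\{\frac12+\frac{\lfloor JC/2\rfloor}{C(C-1)},\ \frac{J+2}{\sqrt C}\right\}.\tag{2}$$

We have $\alpha(3,1)=2/3$ and $\alpha(C,1)\leqslant3/\sqrt C$. Moreover, $\alpha(C,J)<1$ whenever $J<C-1$.

### 3.1 Consistency

For a smooth kernel, radial or not, six points of the plane already defeat the IKM.

**Proposition 1** *Let $d\geqslant2$, and let $\kappa$ be twice continuously differentiable near some point $(x_0,x_0)$. There is a three-category distribution on six points, with Bayes risk zero, such that almost surely every feasible function of the IKM has risk at least $1/6$.*

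The first theorem gives much larger risks, and includes the kernels that are not differentiable.

**Theorem 1** *Let $C\geqslant3$, $J\geqslant1$, $\epsilon>0$, and let $\varphi$ be a profile. For every $d\geqslant d_1$, there is a linearly separable distribution $P$ with equiprobable categories such that, for every $m$, almost surely,*

$$\inf_{h\in\mathcal G_J^\varphi(\mathbf Z_m)}L(h)\geqslant1-\alpha(C,J)-\epsilon .$$

*The integer $d_1$ depends only on $C$. For $C=3$ and $J=1$, one can take $d_1=7$.*

In particular, the result of Balcan et al. (2008) quoted in the introduction has no direct counterpart for three categories. The categories of Theorem 1 have disjoint compact supports, so the Gaussian kernel separates them with a positive margin. Yet a bounded nonnegative weighting under which almost all points are most similar to their own category would give, by the law of large numbers, an accurate function of $\mathcal G_1^\varphi$.

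### 3.2 Sample Complexity

The distribution of Theorem 1 depends on the kernel, and consistency can be restored by letting the bandwidth go to zero. Our main result gives the price of doing so.

**Theorem 2** *Let $C\geqslant3$, $J\geqslant1$ and $\epsilon>0$. There are constants $\gamma,c>0$ and $d_2$, depending only on $(C,J,\epsilon)$, with the following property. For every $d\geqslant d_2$, there is a distribution $P$ with equiprobable categories and $\|X\|\leqslant\sqrt{2d}$, linearly separable with margin $\gamma$, such that for every $m\leqslant e^{cd}$, with $P^m$-probability at least $1-e^{-cd}$,*

$$\inf_{h\in\mathcal G_J(\mathbf Z_m)}L(h)\geqslant1-\alpha(C,J)-\epsilon .$$

Thus a single distribution defeats all profiles at once. With three categories, the IKM does no better than a classifier that ignores one of them. With many categories, it misclassifies almost every description. Adding centres cannot remove the exponential bound until there are as many coefficients as in the M-SVM.

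The mechanism is easiest to see for $C=3$ and $J=1$. Place three small boxes at the vertices of a triangle. Let each category occupy two of the boxes, so that its convex hull is a thickened side. One more coordinate, of small amplitude, determines the category, and the remaining coordinates are noise. To separate the two categories present in a box, the machine must put both their centres near that box. It can do so in only one box, and it errs on about half of each of the other two. A kernel could escape this argument by weighting the examples differently in the two boxes of a category. Lemmas 1 and 4 show that the noise prevents this unless the sample is exponentially large.

**Remark 1** Up to a translation, the distribution of Theorem 2 can be chosen on a sphere centred at the origin, with all inner products positive (Appendix C). The bound then also covers the IKM with any kernel $F(\langle x,x'\rangle)$, where $F$ is continuous, convex and nondecreasing on $\mathbb R_+$. This includes the polynomial kernels of all degrees.

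## 4 Comparative Study

### 4.1 Two Categories

The following fact is the geometric interpretation of the SVM (Bennett and Bredensteiner 2000), written in the notation of the IKM.

**Proposition 2** *Let $C=2$. For every kernel and every sample containing both categories, the decision function of the SVM with offset equals $h_1-h_2$ for a feasible function $h$ of the IKM.*

Every guarantee of the SVM, universal consistency included, is therefore attained in the feasible set of the two-category IKM.

Proposition 2 also shows that the constant $\alpha(3,1)=2/3$ cannot be lowered. On a linearly separable three-category problem, take the linear kernel, train the hard-margin SVM on the two most probable categories, and let the coefficient $a_k$ of the third one go to infinity. The recognition rate is at least $2/3-o(1)$ as $m/d\to\infty$.

### 4.2 Other Classifiers on the Same Problem

Fix $C$, $J$ and $\epsilon$ in Theorem 2. By the Vapnik–Chervonenkis bounds (Anthony and Bartlett 1999), any linear classifier without training error, such as the hard-margin M-SVM, reaches any fixed positive risk from $O(d)$ examples. By Proposition 2, so does the IKM on any two of the categories.

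On all the categories together, the IKM needs more than $e^{cd}$ examples, and $e^{O(d\ln d)}$ suffice. To see the latter, cut the ball into $d^{O(d)}$ cells of diameter smaller than the distance between categories. The nearest neighbour rule errs only in cells containing no example, whose expected mass is at most $d^{O(d)}/m$. Its correct decisions are reproduced by the IKM with a Gaussian kernel as the bandwidth goes to zero.

### 4.3 Convex Hulls that Ignore the Labels

The failure comes from tying each example to the centre of its own category. Removing this tie repairs the machine, which still has one nonnegative coefficient per example.

**Proposition 3** *Let $\kappa$ be continuous with $\kappa(x,x)=1$. Let $I_1,\dots,I_C$ be a fixed partition of $[\![1;m]\!]$ into blocks of equal size. Let $f_k=w_k+b_k$, with $\|w_k\|_{\mathbf H_\kappa}\leqslant1$ and $b_k\in\mathbb R$. There is a function $h$ of the form (1), with the constraints replaced by $O_k\in\operatorname{conv}\{\kappa_{X_i}:i\in I_k\}$, such that for every $\gamma>0$,*

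$$\mathbb E\,L(h)\leqslant P(\rho_f(Z)<\gamma)+\frac{10\,C}{\gamma^2}\left(\frac Cm\right)^{1/3}.$$

This bound does not depend on the dimension. If $\mathbf H_\kappa$ is dense in $L_2(P_X)$, it implies that the smallest risk in the modified feasible set tends to the Bayes risk, for every $C$.

## 5 Conclusions and Open Problems

Building the score of each category from its own examples loses nothing with two categories. With three, it can turn a linear sample complexity into an exponential one. This holds for every training algorithm and for every choice among the usual radial and polynomial kernels.

Three questions remain open. The first is the exact worst-case recognition rate for $C\geqslant4$. For the IKM, it lies between $2/C$, by the argument of Section 4.1, and $3/\sqrt C$. The second concerns kernels that include a learned metric, which Theorem 2 does not cover. The third is whether $J=C-1$ centres per category always suffice in Definition 2.

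## Appendix A: Proofs of the Propositions

*Proof of Proposition 1.* Near $x_0$, the map $x\mapsto\kappa_x$ is continuously differentiable. If its differential has rank at most one throughout a neighbourhood, the constant rank theorem, applied where the rank is maximal, shows that the map is not injective. It then suffices to include among six equiprobable points two points with the same image and different labels.

Otherwise, after moving $x_0$, there is a plane on which the differential at $x_0$ is injective. Endow it with the inner product induced by $\mathbf H_\kappa$. On a circle of radius $\lambda$ centred at $x_0$ in this plane, assign to category $k$ the two points $x_k^\pm$ at angles $120^\circ k\pm75^\circ$. Give each point mass $1/6$. Each of the six points $x$ lies inside the arc of $150^\circ$ joining the two points of another category $l$, and so sees them under an angle of $105^\circ$. For $\lambda$ small enough, it follows that

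$$\big\langle\kappa_{x_l^+}-\kappa_x,\ \kappa_{x_l^-}-\kappa_x\big\rangle_{\mathbf H_\kappa}<0 .$$

Hence $\kappa_x$ lies in the ball with diameter $[\kappa_{x_l^-},\kappa_{x_l^+}]$. Let $M$ be its centre and $\varrho$ its radius. Since $O_l$ lies on this diameter,

$$\|O_l-\kappa_x\|_{\mathbf H_\kappa}\leqslant\|O_l-M\|_{\mathbf H_\kappa}+\varrho=\max_\pm\|O_l-\kappa_{x_l^\pm}\|_{\mathbf H_\kappa},$$

so $h_l(x)\geqslant\min_\pm h_l(x_l^\pm)$. Among the six labelled points, take $(x,k)$ minimizing $h_k(x)$. Then $h_l(x)\geqslant h_k(x)$, and this point is misclassified. ∎

*Proof of Proposition 2.* The dual variables of the SVM are nonnegative, and they have the same sum $A>0$ on each category. Its decision function is thus $x\mapsto A\langle O_1-O_2,\kappa_x\rangle_{\mathbf H_\kappa}+b$, with each $O_k$ in the convex hull of category $k$. Take $p=2$ and $a_1=a_2=A/2$. Then $h_1-h_2$ differs from this function by a constant, which is cancelled by the choice of $R_1,R_2\geqslant0$. ∎

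*Proof of Proposition 3.* We use the standard regularization by the covariance operator (Smale and Zhou 2007). Let $\Gamma=\mathbb E[\kappa_X\otimes\kappa_X]$, so that $\|w\|_{L_2(P_X)}^2=\langle w,\Gamma w\rangle_{\mathbf H_\kappa}\leqslant\|w\|_{\mathbf H_\kappa}^2$. Put $n=m/C$, $\tau=n^{-1/3}$ and $\beta_k=(\Gamma+\tau)^{-1}w_k$. Then $|\beta_k(x)|\leqslant1/\tau$ for all $x$, so

$$\hat w_k=\frac1n\sum_{i\in I_k}\Big(\beta_k(X_i)+\frac2\tau\Big)\kappa_{X_i}$$

has positive coefficients. Write $\hat w_k=2a_kO_k$, with $O_k$ in the required convex hull. With $p=2$ and suitable $R_k\geqslant0$, we get $h_k=\hat w_k+b_k$ up to a constant common to all $k$.

The mean of $\hat w_k$ is $\Gamma\beta_k+F$, where $F=\frac2\tau\mathbb E\,\kappa_X$ does not depend on $k$. Its variance in $\mathbf H_\kappa$ is at most $9/(n\tau^2)$. Since $w_k-\Gamma\beta_k=\tau(\Gamma+\tau)^{-1}w_k$ and $\sup_{t\geqslant0}\tau^2t/(t+\tau)^2=\tau/4$,

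$$\mathbb E\,\|\hat w_k-F-w_k\|_{L_2(P_X)}^2\leqslant\frac\tau4+\frac9{n\tau^2}\leqslant10\,n^{-1/3}.$$

A pair $(x,y)$ is correctly classified if $\rho_f(x,y)\geqslant\gamma$ and $|\hat w_k(x)-F(x)-w_k(x)|<\gamma$ for all $k$. Markov's inequality and a union bound over $k$ conclude the proof. ∎

## Appendix B: Technical Lemmas

We write a description as $x=(s,v)$, where $s$ is the *signal* and $v$ is the *noise*. All signals, including those of the examples $x_i=(s_i,v_i)$, lie in a set $\Sigma$ of diameter at most $D$.

### B.1 Expansions on a Slice

Let $u$ be an expansion on category $k$, and set $\varphi_i=0$ when $y_i\neq k$. Let $g_i$ be the opposite of the right derivative of $\varphi_i$. It is nonnegative and nonincreasing on $(0,\infty)$. For $v\notin\{v_1,\dots,v_m\}$, put

$$\overline c_i(v)=g_i\big(\|v-v_i\|^2\big),\qquad \underline c_i(v)=g_i\big(\|v-v_i\|^2+D^2\big).$$

**Definition 3 (Sensitivity)** With the convention $0/0=0$, let

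$$\omega_i^+=\frac{\overline c_i}{\overline c_i+\sum_{j\neq i}\underline c_j},\qquad \omega_i^-=\frac{\underline c_i}{\underline c_i+\sum_{j\neq i}\overline c_j}.$$

The *sensitivity* of $u$ at $v$ is $\Delta_u(v)=\sum_i\big(\omega_i^+(v)-\omega_i^-(v)\big)$.

On $\mathbb R_+^2$, the ratio $a/(a+b)$ is nondecreasing in $a$ and nonincreasing in $b$. Hence, for every nonzero vector $(c_i)$ with $\underline c_i\leqslant c_i\leqslant\overline c_i$,

$$\omega_i^-\leqslant\frac{c_i}{\sum_jc_j}\leqslant\omega_i^+ .\tag{3}$$

In particular, $\sum_i\omega_i^-\leqslant1$ and $\Delta_u\geqslant0$.

The first lemma says that an insensitive expansion orders the signals almost as the distance to a single point does. This point is a weighted mean of the kind used in the mean shift algorithm (Comaniciu and Meer 2002).

**Lemma 1** *For $v\notin\{v_1,\dots,v_m\}$, either $u(\cdot,v)$ is constant on $\Sigma$, or there is $\tilde o\in\operatorname{conv}\{s_i:y_i=k\}$ such that for all $s,s'\in\Sigma$,*

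$$\|s-\tilde o\|^2-\|s'-\tilde o\|^2\geqslant D^2\Delta_u(v)\ \Longrightarrow\ u(s',v)\geqslant u(s,v).$$

*Proof.* Let $\xi_i=\|s-s_i\|^2-\|s'-s_i\|^2$, so that $|\xi_i|\leqslant D^2$. We have

$$u(s',v)-u(s,v)=\sum_ic_i\xi_i,$$

where $c_i\in[\underline c_i,\overline c_i]$ is a mean value of $g_i$. If all the $\overline c_i$ vanish, then $u(\cdot,v)$ is constant.

Otherwise, let $\omega_i=\overline c_i/\sum_j\overline c_j$ and $\tilde o=\sum_i\omega_is_i$. This point does not depend on $(s,s')$, and $\sum_i\omega_i\xi_i=\|s-\tilde o\|^2-\|s'-\tilde o\|^2$. If all the $c_i$ vanish, there is nothing to prove. If not, Eq. 3 applied to $(c_i)$ and to $(\overline c_i)$ gives

$$\frac{\sum_ic_i\xi_i}{\sum_jc_j}\geqslant\sum_i\omega_i\xi_i-D^2\Delta_u(v)\geqslant0 .\qquad∎$$

### B.2 The Distributions

A *design* assigns to each category $k$ a set $\mathcal S_k\subset[\![1;N]\!]$ of $q$ *sites*, in such a way that two categories share at most one site. We use two designs.

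1. The sites are the $N=C(C-1)/2$ pairs of categories, and $\mathcal S_k$ consists of the $q=C-1$ pairs containing $k$.
2. Let $q$ be a prime in $[\sqrt C,2\sqrt C]$. The sites are the $N=q^2$ points of $\mathbb F_q^2$, and the $\mathcal S_k$ are $C$ distinct lines.

We take the first design if the first term achieves the minimum in Eq. 2, and the second one otherwise.

Let $e_0,\dots,e_N$ be the canonical basis of $\mathbb R^{N+1}$. For $0<r\leqslant1/(2N)$, define

$$B=[0,r]\times[0,r^3]^N,\qquad B_j=e_j+B\quad(1\leqslant j\leqslant N),\qquad A_k=\bigcup_{j\in\mathcal S_k}B_j .$$

**Definition 4 (Distributions of type $(r,\eta)$)** Let $0<\eta\leqslant1/2$. The category $Y$ is uniform. Given $Y=k$, the vector $T$ is uniform on $A_k$. The noise $V$ is independent of $(T,Y)$, and

$$X=(\lambda T,\lambda W,V),$$

where $\lambda>0$ and $W$ is a vector-valued Borel function of $(T,Y,V)$ with $\|W\|\leqslant\eta$.

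The signal is $\lambda(T,W)$, and we can take $D=2\lambda$.

**Lemma 2** *For every $\epsilon>0$, there are $r,\eta,\delta>0$, depending only on $(C,J,\epsilon)$, such that the following holds for every distribution of type $(r,\eta)$ and almost every sample. If $h\in\mathcal G_J(\mathbf z_m)$, and if its $CJ$ expansions all have sensitivity at most $\delta$ at $v$, then*

$$P\big(\rho_h(Z)>0\mid V=v\big)\leqslant\alpha(C,J)+\frac\epsilon2 .$$

*Proof.* Let $x(t,k)$ be the description associated with $(T,Y,V)=(t,k,v)$. Let $G_k$ be the set of the $t\in A_k$ for which $(x(t,k),k)$ is correctly classified. The probability to be bounded is

$$\frac1{Cq\operatorname{vol}(B)}\sum_{j=1}^N\int_{B_j}\big|\{k:t\in G_k\}\big|\,\mathrm dt.\tag{4}$$

*Step 1: centres.* Put $\sigma=4\delta+4\eta^2$. In Lemma 1, the coordinates of $W$ contribute between $0$ and $4\lambda^2\eta^2$ to each squared distance to $\tilde o$. Hence each expansion $u$ on category $k$ has a *centre* $o\in\operatorname{conv}A_k$ such that, for all $l,l'$, $t\in A_l$ and $t'\in A_{l'}$,

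$$\|t-o\|^2-\|t'-o\|^2\geqslant\sigma\ \Longrightarrow\ u(x(t',l'))\geqslant u(x(t,l)).\tag{5}$$

If $u(\cdot,v)$ is constant, any centre will do.

Write $o=\pi+\beta$, where $\pi$ is a probability vector supported by $\mathcal S_k$ and $\beta\in B$. We say that the centre *occupies* site $j$ if $\pi_j>1/2$. A centre occupies at most one site. Thus, if $n_j$ is the number of centres occupying $j$, we have $\sum_jn_j\leqslant JC$.

*Step 2: two categories at one site.* Suppose that $k\neq l$ share site $j$, and that at most one of their $2J$ centres occupies it. We show that

$$\operatorname{vol}(G_k\cap G_l)\leqslant\epsilon_1\operatorname{vol}(B),\qquad \epsilon_1=2r+2\sqrt{N+1}\;\sigma\,r^{-3N-3}.\tag{6}$$

By symmetry, we may assume that no centre of $l$ occupies $j$. Let $o^*$ be the centre of $k$ that occupies $j$, or any centre of $k$ if there is none. The two convex sets

$$B_j^\pm=\{t\in B_j:\pm(o_0^*-t_0)\geqslant r^2\}$$

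cover all of $B_j$ except a fraction at most $2r$. Define

$$\tau^\pm=\sum_{i\in\mathcal S_k}e_i-\sum_{i\in\mathcal S_l}e_i\pm e_0 .$$

The coordinate $j$ of $\tau^\pm$ is zero, and $Nr^3\leqslant r^2/2$. So for $t\in B_j$,

$$\langle\tau^\pm,o-t\rangle\geqslant(1-\pi_j)-\frac{r^2}2\pm(o_0-t_0)\quad\text{if $o$ is a centre of $k$},$$

$$\langle\tau^\pm,o-t\rangle\leqslant-(1-\pi_j)+\frac{r^2}2\pm(o_0-t_0)\quad\text{if $o$ is a centre of $l$}.$$

On $B_j^\pm$, the first quantity is at least $r^2/2$ and the second is at most $-r^2/2$. For $o^*$, this follows from the definition of $B_j^\pm$. For the other centres, it follows from $1-\pi_j\geqslant1/2$ and $|o_0-t_0|\leqslant r\leqslant1/6$.

Suppose that $t$ and $t'=t+\ell\tau^\pm$ both belong to $G_k\cap G_l\cap B_j^\pm$, with $\ell\geqslant\sigma/r^2$. Then

$$\|t-o\|^2-\|t'-o\|^2=2\ell\Big\langle\tau^\pm,\ o-\frac{t+t'}2\Big\rangle$$

is at least $\sigma$ for all centres of $k$, and at most $-\sigma$ for all centres of $l$. Let $x=x(t,k)$ and $x'=x(t',l)$. Both are correctly classified. By Eq. 5 and the monotonicity of $\Psi_k$ and $\Psi_l$,

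$$h_k(x')\geqslant h_k(x)>h_l(x)\geqslant h_l(x')>h_k(x'),$$

a contradiction.

Consequently, every line of direction $\tau^\pm$ meets $G_k\cap G_l\cap B_j^\pm$ in a set of length at most $\sqrt{N+1}\,\sigma/r^2$. The projection of $B_j$ on a hyperplane has $N$-dimensional volume at most one, and $\operatorname{vol}(B)=r^{3N+1}$. Fubini's theorem now gives Eq. 6.

*Step 3: counting.* Remove from the boxes all the sets $G_k\cap G_l$ to which Step 2 applies. There are at most $C(C-1)/2$ of them, and the integrand is at most $C$. They contribute at most $C^2\epsilon_1$ to (4).

Let $t$ be a remaining point of $B_j$ that belongs to exactly $\nu\geqslant2$ of the sets $G_k$. Any two of these $\nu$ categories have, between them, at least two centres occupying $j$. Summing over the pairs gives $(\nu-1)n_j\geqslant\nu(\nu-1)$. So on the remaining points, the integrand is at most $\max\{1,n_j\}$.

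In the first design, the integrand is also at most $2$, and at most $\lfloor JC/2\rfloor$ sites have $n_j\geqslant2$. The remaining points contribute at most

$$\frac{N+\lfloor JC/2\rfloor}{Cq}=\frac12+\frac{\lfloor JC/2\rfloor}{C(C-1)} .$$

In the second design, they contribute at most

$$\frac{N+JC}{Cq}=\frac qC+\frac Jq\leqslant\frac{J+2}{\sqrt C}.$$

It remains to choose $r$, and then $\eta$ and $\delta$, so that $C^2\epsilon_1\leqslant\epsilon/2$. ∎

### B.3 Bounds on the Sensitivity

For a fixed profile, two coordinates of noise are enough.

**Lemma 3** *Let all the $\varphi_i$ be nonnegative multiples of a profile $\varphi$, and let $g$ be the opposite of its right derivative. Let $V$ be uniform on a disc of radius $\varrho$ in $\mathbb R^2$ that contains all the $v_i$. If $g(4\varrho^2+D^2)>0$, then*

$$\mathbb E\,\Delta_u(V)\leqslant\frac{2\big(\varphi(0)-\varphi(D^2)\big)}{\varrho^2\,g(4\varrho^2+D^2)} .$$

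*Proof.* The case where all the $\varphi_i$ vanish is trivial. Otherwise, by homogeneity, we may assume $\varphi_i=\theta_i\varphi$ with $\sum_i\theta_i=1$. Let $\overline c=\sum_i\overline c_i$ and $\underline c=\sum_i\underline c_i$. On the disc, $\underline c\geqslant g(4\varrho^2+D^2)$. Since $\omega_i^+\leqslant\overline c_i/\underline c$ and $\omega_i^-\geqslant\underline c_i/\overline c$,

$$\Delta_u\leqslant\frac{\overline c}{\underline c}-\frac{\underline c}{\overline c}\leqslant\frac{2(\overline c-\underline c)}{\underline c}.$$

Polar coordinates centred at each $v_i$ give

$$\mathbb E\big[\overline c(V)-\underline c(V)\big]\leqslant\frac1{\varrho^2}\int_0^{4\varrho^2}\big(g(t)-g(t+D^2)\big)\,\mathrm dt\leqslant\frac1{\varrho^2}\int_0^{D^2}g(t)\,\mathrm dt .$$

The last integral equals $\varphi(0)-\varphi(D^2)$. ∎

In high dimension, the sensitivity is small for all profiles simultaneously. We call a family of vectors of $\mathbb R^n$ *$\zeta$-orthogonal* if every entry of its Gram matrix is within $\zeta n$ of the corresponding entry of $nI$. The next lemma is akin to the anti-concentration inequalities for Gaussian maxima (Chernozhukov et al. 2015), but it allows arbitrary monotone weights.

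**Lemma 4** *Let $V$ be a standard Gaussian vector of $\mathbb R^n$ conditioned on $\|V\|^2\leqslant2n$. Let $D^2/n\leqslant\zeta\leqslant1/18$. Let $\Omega$ be the set of the $v$ such that $(v,v_1,\dots,v_m)$ is $\zeta$-orthogonal. Then every expansion $u$ satisfies*

$$\mathbb E\big[\Delta_u(V)\mathbb 1_\Omega(V)\big]\leqslant e^{7\zeta D^2}-1+\mathbb P(V\notin\Omega).$$

*Proof.* We move $v$ closer to $v_i$ and away from all the other examples, at a small cost in density. Put $a=D^2/n\leqslant\zeta$, and define

$$M_i(v)=v+a(v+2v_i).$$

Let $v\in\Omega$. Then $\|v+2v_i\|^2\leqslant(5+9\zeta)n\leqslant6n$. Moreover, $\langle v+2v_i,v-v_j\rangle$ is within $6\zeta n$ of $n$ if $j\neq i$, and within $6\zeta n$ of $-n$ if $j=i$. We have

$$\|M_i(v)-v_j\|^2-\|v-v_j\|^2=2a\langle v+2v_i,v-v_j\rangle+a^2\|v+2v_i\|^2 .$$

For $j\neq i$, this is at least $(2-12\zeta)D^2\geqslant D^2$. For $j=i$, it is at most $(-2+18\zeta)D^2\leqslant-D^2$.

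The $g_j$ are nonincreasing. So for almost every $v\in\Omega$, we have $\underline c_i(M_i(v))\geqslant\overline c_i(v)$, and $\overline c_j(M_i(v))\leqslant\underline c_j(v)$ for $j\neq i$. Therefore

$$\omega_i^-(M_i(v))\geqslant\omega_i^+(v).\tag{7}$$

Let $\mu$ be the density of $V$. For $v\in\Omega$, the point $M_i(v)$ lies in its support, because $\sqrt{1+\zeta}+\zeta\sqrt6<\sqrt2$. The map $M_i$ is an affine bijection with Jacobian $(1+a)^n$, and

$$\begin{aligned}\ln\frac{(1+a)^n\mu(M_i(v))}{\mu(v)}&=n\ln(1+a)-a\langle v,v+2v_i\rangle-\frac{a^2}2\|v+2v_i\|^2\\&\geqslant n\Big(a-\frac{a^2}2\Big)-an(1+3\zeta)-3a^2n\\&\geqslant-7\zeta D^2 .\end{aligned}$$

By a change of variables and Eq. 7,

$$\mathbb E\,\omega_i^-(V)\geqslant\int_\Omega\omega_i^-(M_i(v))\,(1+a)^n\mu(M_i(v))\,\mathrm dv\geqslant e^{-7\zeta D^2}\,\mathbb E\big[\omega_i^+(V)\mathbb 1_\Omega(V)\big].$$

Summing over $i$ gives

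$$\mathbb E[\Delta_u\mathbb 1_\Omega]\leqslant\big(e^{7\zeta D^2}-1\big)\,\mathbb E\sum_i\omega_i^-+\mathbb E\Big[\mathbb 1_{\Omega^c}\sum_i\omega_i^-\Big].$$

The claim follows since $\sum_i\omega_i^-\leqslant1$. ∎

## Appendix C: Proofs of Theorems 1 and 2

Take $r,\eta,\delta$ from Lemma 2, and let $W=\eta Y/(2C)$. The affine functions

$$f_k(\lambda t,\lambda w,v)=\frac kC\,\lambda w-\frac{\lambda\eta k^2}{4C^2}$$

satisfy $f_Y(X)-f_k(X)=\lambda\eta(Y-k)^2/(4C^2)$. So $P$ is linearly separable with margin $\lambda\eta/(8C^2)$. It remains to choose $\lambda$ and the distribution of $V$.

*Proof of Theorem 1.* If $\varphi$ is constant, all sensitivities vanish, and Lemma 2 applies with $\lambda=1$ and $V$ uniform on any disc.

Otherwise, choose $\varrho>0$ with $g(5\varrho^2)>0$, and let $V$ be uniform on a disc of radius $\varrho$. The descriptions have dimension $N+4$, which is $7$ for $C=3$ and $J=1$. Since $N$ is bounded in terms of $C$, all dimensions $d\geqslant d_1$ are obtained by adding null coordinates.

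Let $\lambda\leqslant\varrho/2$, so that $D^2=4\lambda^2\leqslant\varrho^2$. Lemmas 2 and 3, together with Markov's inequality, show that almost surely every $h\in\mathcal G_J^\varphi(\mathbf Z_m)$ satisfies

$$1-L(h)\leqslant\alpha(C,J)+\frac\epsilon2+\frac{CJ}\delta\cdot\frac{2\big(\varphi(0)-\varphi(4\lambda^2)\big)}{\varrho^2g(5\varrho^2)} .$$

The last term does not depend on the sample. By continuity of $\varphi$, it is at most $\epsilon/2$ for $\lambda$ small enough. ∎

*Proof of Theorem 2.* Take $\lambda=1$, so that $D=2$ and $\gamma=\eta/(8C^2)$. Let $n=d-N-2$, and let $V$ be as in Lemma 4. Then $\|X\|^2\leqslant2n+4\leqslant2d$. Choose $\zeta\in(0,1/18]$ such that

$$\frac{CJ}\delta\big(e^{28\zeta}-1\big)\leqslant\frac\epsilon4,$$

and put $c=\zeta^2/40$.

A standard Gaussian vector $G$ of $\mathbb R^n$ satisfies $\mathbb P(|\|G\|^2-n|>\zeta n)\leqslant2e^{-n\zeta^2/8}$ (Wainwright 2019, Example 2.11). For an independent copy $G'$, polarization gives $\mathbb P(|\langle G,G'\rangle|>\zeta n)\leqslant4e^{-n\zeta^2/8}$. The conditioning on $\|G\|^2\leqslant2n$ multiplies probabilities by at most $2$ for each vector involved. Hence $(V,V_1,\dots,V_m)$ fails to be $\zeta$-orthogonal with probability at most

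$$8(m+1)^2e^{-n\zeta^2/8}.$$

For $m\leqslant e^{cd}$ and $d$ large enough, this is at most $e^{-2cd}$. By Markov's inequality, with probability at least $1-e^{-cd}$, the sample is such that

$$\mathbb P(V\notin\Omega\mid\mathbf Z_m)\leqslant e^{-cd}.$$

This event does not depend on the classifier. On it, and for $d$ so large that $4/n\leqslant\zeta$, Lemma 4 applies to all expansions. By Lemma 2 and Markov's inequality, every $h\in\mathcal G_J(\mathbf Z_m)$ then satisfies

$$1-L(h)\leqslant\alpha(C,J)+\frac\epsilon2+e^{-cd}+\frac{CJ}\delta\big(e^{28\zeta}-1+e^{-cd}\big).$$

The right-hand side is at most $\alpha(C,J)+\epsilon$ for $d\geqslant d_2(C,J,\epsilon)$. ∎

*Proof of Remark 1.* Repeat the proof with $n=d-N-3$, and give $W$ a second coordinate equal to

$$\sqrt{\varrho^2-\|X'\|^2}-\varrho,\qquad\text{where } X'=\Big(T,\frac{\eta Y}{2C},V\Big)\text{ and }\varrho=\frac{4d}\eta .$$

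Its absolute value is at most $2d/\varrho=\eta/2$, so the distribution is still of type $(r,\eta)$.

Translate the descriptions by $\varrho$ along this coordinate. This changes neither the distances nor the linear separability. The descriptions now have norm $\varrho$, and their inner products are at least $\varrho^2-4d>0$. On the support of the distribution, $F(\langle x,x'\rangle)=\varphi(\|x-x'\|^2)$, where $\varphi(t)=F\big(\max\{\varrho^2-t/2,0\}\big)$ is a profile. ∎
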